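\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
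\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}
\title{Sharp limits of signal denoising by averaging debiased SLOPE along a solution path in the orthogonal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased SLOPE refits least squares on the clusters selected by the Sorted $\ell_1$ Penalized Estimator. We determine how well such fits can denoise a signal when the design is orthogonal and the noise is Gaussian with known variance. The benchmark is the smallest risk of an estimator equivariant under permutations and sign changes. We show that the average of debiased SLOPE along one suitable solution path attains this benchmark, and that a weighted average of $K$ fits on the path attains it up to the factor $1/\cos^2\frac{\pi}{2K+2}$. Both statements hold for every signal and a data-driven tuning, with a remainder that is negligible when the benchmark exceeds the number of distinct coefficients by a polylogarithmic factor. For weights fixed in advance the factor cannot be lowered, even if the path is chosen with knowledge of the signal and the noise. For i.i.d.\ coefficients with finitely many values, as first the dimension and then the signal-to-noise ratio grow, the best factor over all weights tends to $\frac{4K+2}{\pi}\tan\frac{\pi}{4K+2}$. We also construct signals on which one debiased fit has polylogarithmic risk, while averages of ordinary SLOPE fits, or of debiased fits with arithmetic tuning, are asymptotically no better than least squares.
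\end{abstract}

\section{Introduction}
\subsection{Introduction and motivations}

Consider the linear model $\bY=\bX\bbeta+\boldsymbol{\eps}$ with $\bbeta\in\R^p$, an orthogonal design $\bX'\bX=n\boldsymbol{I}_p$ and noise $\boldsymbol{\eps}\sim N(0,\sigma^2\boldsymbol{I}_n)$, where $\sigma$ is known. Denoising the signal $\bX\bbeta$ is the same as estimating $\bbeta$, because $\|\bX\bb-\bX\bbeta\|^2=n\|\bb-\bbeta\|^2$. We measure $\bbeta$ in units of $\sigma/\sqrt n$. The ordinary least squares (OLS) estimator is then
\[
\by=\bbeta+\bz,\qquad \bz\sim N(0,\boldsymbol{I}_p),
\]
and its risk is $p$. Let $\cS=\{\bb\in\R^p: b_1\ge\dots\ge b_p\ge0\}$. For a tuning vector $\bL\in\cS$, rescaled accordingly, the Sorted $\ell_1$ Penalized Estimator (SLOPE \cite{slope}) is
\[
\hat\bbeta^{SLOPE}(\bL)=\operatorname*{arg\,min}_{\bb\in\R^p}\Big[\tfrac12\|\by-\bb\|^2+J_{\bL}(\bb)\Big],\qquad J_{\bL}(\bb)=\sum_{i=1}^p\lambda_i|b|_{(i)},
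\]
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. A constant $\bL$ gives LASSO and an arithmetic one gives OSCAR \cite{oscar}.

SLOPE sets some coordinates to zero and gathers the others in clusters of equal absolute value. Skalski, Graczyk, Ko\l{}odziejek and Wilczy\'nski \cite{source} gave conditions under which this pattern is recovered almost surely when $p$ is fixed and $n\to\infty$. They also proposed the following denoiser, which is now implemented in the SLOPE packages \cite{larsson}.

\begin{definition}[Debiased SLOPE \cite{source}]
The estimator $\hat\bbeta^{LS}(\bL)$ is the least squares fit on the pattern of $\hat\bbeta^{SLOPE}(\bL)$. It keeps the zeros and the signs of SLOPE, and its absolute value on each nonzero cluster is the mean of $|y_j|$ over that cluster.
\end{definition}

\begin{example}
For $\by=(4,-5,1)'$ and $\bL=(3,1,1)'$, SLOPE equals $(2.5,-2.5,0)'$ and debiased SLOPE equals $(4.5,-4.5,0)'$.
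\end{example}

In the experiment of \cite[Section 5]{source}, with two well separated nonzero clusters and an arithmetic $\bL$, this estimator had about one thirtieth of the squared error of OLS. We ask how far that performance can be extended to arbitrary signals, whose pattern may be impossible to recover. Since one usually computes a whole solution path $\{\alpha\bL:\alpha\ge0\}$, we also allow several fits on the path to be averaged.

\begin{definition}[Path average]
A \emph{scheme with $K$ fits} is a set $W=\{0=W_0<W_1<\dots<W_K=1\}$. Its weights are $w_k=W_k-W_{k-1}$. The \emph{full scheme} is $W=[0,1]$. A \emph{tuning} is a pair $(\bL,\alpha)$, where $\bL\in\cS$ and $\alpha:(0,1]\to[0,\infty)$ is nondecreasing and, if $W$ is finite, constant on each $(W_{k-1},W_k]$. We put
\[
\hat\bbeta^{W}(\bL,\alpha)=\int_0^1\hat\bbeta^{LS}\big(\alpha(u)\bL\big)\,du .
\]
\end{definition}

For a finite scheme this is $\sum_kw_k\hat\bbeta^{LS}(\alpha_k\bL)$ with $\alpha_1\le\dots\le\alpha_K$, and $K=1$ is debiased SLOPE itself. No method of tuning can have risk below
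\[
H_W(\bbeta)=\E\min_{\bL,\alpha}\|\hat\bbeta^{W}(\bL,\alpha)-\bbeta\|^2 .
\]
We compare $H_W(\bbeta)$ with the smallest risk $R(\bbeta)$ at $\bbeta$ of an estimator that commutes with all signed permutations of coordinates. This is the signed version of the oracle benchmark of compound decision theory \cite{GR,LH}. Equivalently, $R(\bbeta)$ is the minimax risk when $\bbeta$ is known up to a signed permutation.

Throughout, $\ell=\log(4p)$, and $N=N(\bbeta)$ is the smallest number of unit intervals covering $\{|\beta_1|,\dots,|\beta_p|\}$. Thus $N$ is at most the number of distinct $|\beta_j|$, and at most $1+\|\bbeta\|_\infty$. The letter $C$ denotes absolute constants, and $C_W$ denotes constants depending only on $W$. Let
\begin{equation}\label{eq:c}
c(W)=1+\max_{0<t<1}\frac{\dist(t,W)^2}{t(1-t)} .
\end{equation}
We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For every $W$, an explicit data-driven tuning gives, for all $p$ and $\bbeta$,
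\begin{equation}\label{eq:main}
\big(\E\|\hat\bbeta^{W}-\bbeta\|^2\big)^{1/2}\le\min\{H_W(\bbeta),\,c(W)R(\bbeta)\}^{1/2}+C_W\sqrt N\,\ell^{9/4}.
\end{equation}
So does a nonrandom tuning that depends on $\bbeta$. The full scheme has $c(W)=1$.
\item The constant $c(W)$ is sharp for every $W$. Its minimum over schemes with $K$ fits is $1/\cos^2\frac{\pi}{2K+2}$.
\item For i.i.d.\ coefficients with finitely many values, as first $p$ and then the signal-to-noise ratio tend to infinity, the best ratio to the Bayes risk over all schemes with $K$ fits tends to $\frac{4K+2}{\pi}\tan\frac{\pi}{4K+2}$. Hence an excess of order $K^{-2}$ remains even if the weights are adapted to the signal.
\item Nothing like \eqref{eq:main} holds without debiasing, or with arithmetic tuning only.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Number of fits $K$ & 1 & 2 & 3 & 5 & 10\\ \hline
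Worst signal, as in (ii) & 2 & 1.333 & 1.172 & 1.072 & 1.021\\ \hline
Strong clustered signal, as in (iii) & 1.103 & 1.034 & 1.017 & 1.007 & 1.002\\ \hline
\end{tabular}
\caption{The sharp ratios to the optimal risk.}
\end{table}

The work that followed \cite{source}, e.g.\ \cite{modrec,hejny}, deals mainly with recovery of the pattern. Risk theory has been developed for SLOPE without refitting, which is minimax over sparse vectors \cite{SC,BLT}. Closest to our question is the work of Hu and Lu \cite{HL}. They showed that the proximal maps of SLOPE are asymptotically the odd, nondecreasing, $1$-Lipschitz coordinatewise maps, and optimized the risk over this class. The Lipschitz constraint in general keeps convex penalties away from the Bayes risk, cf.\ Celentano and Montanari \cite{CM}. Our results show that, in the orthogonal design, refitting and averaging along one path remove this gap, and they give the exact price of using only $K$ fits. We are not aware of an earlier published determination of the optimal risk of these estimators.

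Several of our tools come from elsewhere. The identity \eqref{eq:iron} below is a finite form of ironing \cite{myerson,KMS}. The expansion of the loss of an average of nested projections is standard in model averaging \cite{hansen,PY}, where the chain of models is fixed; here the chain depends on the data and is itself optimized. For a Gaussian prior and $K=1$, the factor $2$ is the familiar ratio between ideal selection and ideal linear shrinkage, cf.\ \cite{DJ}. Finally, our data-driven tuning is built from an empirical Bayes estimate in the spirit of \cite{zhang,JZ}. Such estimates are already known to be nearly optimal denoisers, so the point of \eqref{eq:main} is what debiased SLOPE can achieve.

\subsection{Outline of the paper}

In Section~\ref{sec:approach} we find the path average closest to a given vector and decompose it into orthogonal components. Section~\ref{sec:finite} contains the nonasymptotic results, which give (i), and the optimal weights. In Section~\ref{sec:asymp} we compute the limit of $H_W/p$ for i.i.d.\ coefficients and deduce the lower bounds in (ii) and (iii). The example behind (iv) is constructed in Section~\ref{sec:example}. The probabilistic estimates are collected in the Appendix.

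\section{Approach by orthogonal decomposition of the path}\label{sec:approach}
\subsection{Technical results}

Let $G$ be the signed permutation for which $\bx=G\by$ satisfies $x_1>\dots>x_p>0$; it exists almost surely. Put $\btheta=G\bbeta$. From now on all estimators are written in these sorted coordinates, so their target is $\btheta$.

Let $\Pi$ be the Euclidean projection onto the cone $\cS$. For $I\subset\{1,\dots,p\}$, cut the sequence $1,\dots,p$ after each element of $I$. Let $Q_I$ be the orthogonal projection that averages a vector over each block ending at an element of $I$ and sets the remaining final coordinates to zero. We call $i$ a \emph{cut} of $\bh\in\R^p$ if $(\Pi\bh)_i>(\Pi\bh)_{i+1}$, where $(\Pi\bh)_{p+1}=0$. We write $Q[\bh]=Q_I$, where $I$ is the set of cuts of $\bh$, and $\bar h_{j:k}$ for the mean of $h_j,\dots,h_k$.

The coordinates of $\Pi\bh$ are the slopes of the least nondecreasing concave majorant of the partial sums of $\bh$. This gives the following standard facts.

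\begin{fact}[Isotonic regression \cite{RWD}]\label{fact}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\Pi\bh=Q[\bh]\bh$ and $(\Pi\bh)_i=(\min_{j\le i}\max_{k\ge i}\bar h_{j:k})_+$. In particular, $\Pi$ is $1$-Lipschitz for $\|\cdot\|_\infty$.
\item An index $i$ is a cut if and only if $\bar h_{j:i}>0$ for all $j\le i$, and $\bar h_{j:i}>\bar h_{i+1:k}$ for all $j\le i<k\le p$.
\item If $\{i,\dots,j\}$ is an averaged block of $Q[\bh]$, then $h_i\le h_j$. If the zero block starts at $i$, then $h_i\le0$.
\end{enumerate}
\end{fact}

In sorted coordinates SLOPE equals $\Pi(\bx-\bL)$, see \cite{slope}. Therefore
\[
\hat\bbeta^{LS}(\bL)=Q[\bx-\bL]\,\bx .
\]

\begin{lemma}\label{lem:iron}
Let $\bh\in\R^p$ and $\bv\in\cS$. Every cut of $\bh-\bv$ is a cut of $\bh$. Moreover,
\begin{equation}\label{eq:iron}
\max_I\ip{Q_I\bx}{\bh}=\ip{\bx}{\Pi\bh},
\end{equation}
and the maximum is attained at $Q[\bh]$.
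\end{lemma}

\begin{proof}
The first claim follows from Fact~\ref{fact}(b), as $\bar v_{j:i}\ge\bar v_{i+1:k}\ge0$. Next, $Q_I\bx\in\cS$, and its partial sums do not exceed those of $\bx$. Since $\bh-\Pi\bh$ lies in the polar cone of $\cS$, Abel summation gives $\ip{Q_I\bx}{\bh}\le\ip{Q_I\bx}{\Pi\bh}\le\ip{\bx}{\Pi\bh}$. For $Q_I=Q[\bh]$ we have equality by Fact~\ref{fact}(a).
\end{proof}

In particular, the projections along a solution path are nested; cf.\ the agglomerative paths in \cite{bach}.

\subsection{The closest path average}

For a finite scheme let $t_k=(W_{k-1}+W_k)/2$, and let $\tau(u)=t_k$ on $(W_{k-1},W_k]$. For the full scheme let $\tau(u)=u$. For $\bd\in\R^p$ define
\[
\bet_W(\bd)=\int_0^1Q[\bd-\tau(u)\bx]\,\bx\,du\ \in\cS .
\]

\begin{theorem}\label{th:closest}
Let $\bd\in\R^p$.
\begin{enumerate}[label=(\alph*)]
\item Let $\eps\in(0,1)$ be such that $\bL=\bx-\eps\bd\in\cS$, which holds for all small $\eps$. Then $\hat\bbeta^W(\bL,\alpha)=\bet_W(\bd)$ for $\alpha=1/(1-\eps\tau)$.
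\item The vector $\bet_W(\bd)$ is a path average closest to $\bd$:
\begin{equation}\label{eq:closest}
\min_{\bL,\alpha}\|\hat\bbeta^W(\bL,\alpha)-\bd\|^2=\|\bet_W(\bd)-\bd\|^2=\|\bd\|^2-2\int_0^1\ip{\bx}{\Pi(\bd-\tau(u)\bx)}\,du .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from $\bx-\alpha\bL=\alpha\eps(\bd-\tau\bx)$.

For (b), take any tuning and put $P_u=Q[\bx-\alpha(u)\bL]$. By Lemma~\ref{lem:iron}, $P_uP_v=P_{\max(u,v)}$. Hence $\|\hat\bbeta^W\|^2=\int_0^12u\ip{P_u\bx}{\bx}\,du$, and
\[
\|\hat\bbeta^W-\bd\|^2=\|\bd\|^2-2\int_0^1\ip{P_u\bx}{\bd-u\bx}\,du .
\]
For a finite scheme $P_u$ is constant on each $(W_{k-1},W_k]$, so in all cases $u\bx$ may be replaced by $\tau(u)\bx$. By \eqref{eq:iron} the integrand is then at most $\ip{\bx}{\Pi(\bd-\tau(u)\bx)}$. The tuning from (a) gives equality for all $u$ simultaneously.
\end{proof}

\subsection{Orthogonal decomposition}

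\begin{lemma}\label{lem:spec}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\bd\in\cS$, there are pairwise orthogonal vectors $\be_0,\dots,\be_r$ and numbers $\nu_0,\dots,\nu_r\ge0$ such that, for all $t\ge0$ and all $W$,
\[
\bx=\sum_j\be_j,\qquad \Pi(\bd-t\bx)=\sum_j(\nu_j-t)_+\be_j,\qquad \bet_W(\bd)=\sum_j[\nu_j]_W\,\be_j,
\]
where $[\nu]_W$ is a point of $W$ nearest to $\nu$. In particular, $\bd=\sum_j\nu_j\be_j$.
\item For every $\bd\in\R^p$ we have $\|\bet_W(\bd)-\bx\|_\infty\le C_W\|\bd-\bx\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q_t=Q[\bd-t\bx]$. By Lemma~\ref{lem:iron} and Fact~\ref{fact}(b), these projections are nested, decreasing and right-continuous in $t$, and they vanish for large $t$. The continuous map $t\mapsto\Pi(\bd-t\bx)=Q_t(\bd-t\bx)$ is piecewise affine with derivative $-Q_t\bx$. Thus
\begin{equation}\label{eq:integral}
\Pi(\bd-t\bx)=\int_t^\infty Q_u\bx\,du .
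\end{equation}

(a) Let $\nu_0=0$, and let $\nu_1<\dots<\nu_r$ be the positive jump points of $Q_t$. Put $\be_0=\bx-Q_0\bx$ and $\be_j=(Q_{\nu_{j-1}}-Q_{\nu_j})\bx$. These vectors are orthogonal, their sum is $\bx$, and $Q_t\bx=\sum_{\nu_j>t}\be_j$ for $t\ge0$. The second formula now follows from \eqref{eq:integral}. The coefficient of $\be_j$ in $\bet_W(\bd)$ is the length of $\{u:\tau(u)<\nu_j\}$, which is a point of $W$ nearest to $\nu_j$.

(b) Let $M=\|\bd-\bx\|_\infty$. For the full scheme, \eqref{eq:integral} gives $\bet_W(\bd)=\Pi\bd-\Pi(\bd-\bx)$, and Fact~\ref{fact}(a) gives the bound $2M$. For $t<1$, Fact~\ref{fact}(c) applied to $(1-t)\bx+(\bd-\bx)$ gives $\|Q_t\bx-\bx\|_\infty\le2M/(1-t)$. As $w_k\le2(1-t_k)$, for $K$ fits we get the bound $4KM$.
\end{proof}

So any sorted denoiser $\bd$ multiplies the components $\be_j$ of the data by factors $\nu_j$, and the best path average rounds these factors to the set $W$.

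\section{Properties of path averages in the orthogonal design}\label{sec:finite}
\subsection{Path averages vs.\ the optimal denoiser}

In sorted coordinates the equivariant estimators are the functions of $\bx$. The best of them is
\[
\bdelta=\E[\btheta\mid\bx]=\nabla_{\bx}\log\sum_{G'}e^{\ip{G'\bbeta}{\bx}},\qquad R(\bbeta)=\E\|\bdelta-\btheta\|^2=\|\bbeta\|^2-\E\|\bdelta\|^2,
\]
where $G'$ runs over the signed permutations. This is the gradient of an invariant convex function. Its monotonicity between $\bx$ and the reflections of $\bx$ gives $(\delta_i-\delta_{i+1})(x_i-x_{i+1})\ge0$ and $\delta_px_p\ge0$, so $\bdelta\in\cS$. Let
\[
\bmm=\E\bx,\qquad V=\E\|\bx-\bmm\|^2 .
\]

\begin{lemma}\label{lem:V}
For every $\bbeta$ we have $V\le CN\sqrt\ell$.
\end{lemma}

We postpone the proof to the Appendix.

\begin{theorem}\label{th:upper}
For every $\bbeta$ and every scheme $W$,
\[
H_W(\bbeta)\le\E\|\bet_W(\bdelta)-\btheta\|^2\le c(W)\big(\sqrt{R(\bbeta)}+\sqrt V\big)^2 .
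\]
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{th:closest}(a). Write $c=c(W)$ and $R=R(\bbeta)$. For all $\nu\ge0$,
\[
\dist(\nu,W)^2\le(c-1)\nu(1-\nu)+(\nu-1)(c\nu-1)_+ .
\]
Indeed, for $\nu\le1/c$ this follows from \eqref{eq:c}, and for $\nu>1/c$ the right-hand side equals $(1-\nu)^2$. We apply Lemma~\ref{lem:spec}(a) to $\bdelta$, multiply the inequality for $\nu_j$ by $\|\be_j\|^2$, and sum. With $\bu=\Pi(c\bdelta-\bx)$ this gives
\begin{equation}\label{eq:key}
\|\bet_W(\bdelta)-\bdelta\|^2\le(c-1)\ip{\bdelta}{\bx-\bdelta}+\ip{\bdelta-\bx}{\bu}.
\end{equation}
Since $\E\ip{\bdelta}{\bx}=\E\ip{\bbeta}{\by}=\|\bbeta\|^2$, we have $\E\ip{\bdelta}{\bx-\bdelta}=R$.

For each fixed $\bv\in\cS$, the rearrangement and Jensen inequalities give $\ip{\btheta}{\bv}\le J_{\bv}(\bbeta)\le\E J_{\bv}(\by)=\ip{\bmm}{\bv}$. Let $\bbeta^\downarrow\in\cS$ be the sorted vector of the $|\beta_j|$. As $\bu\in\cS$ is a function of $\bx$,
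\begin{align*}
\E\ip{\bdelta-\bx}{\bu}&=\E\ip{\btheta-\bx}{\bu}\le\E\ip{\bmm-\bx}{\bu}\\
&=\E\ip{\bmm-\bx}{\bu-\Pi(c\bbeta^\downarrow-\bmm)}\le\sqrt V\,\big(c\sqrt R+\sqrt V\big).
\end{align*}
The last step uses that $\Pi$ is nonexpansive and that $\|\bdelta-\bbeta^\downarrow\|\le\|\bdelta-\btheta\|$, which holds because $\bdelta\in\cS$. Finally, by \eqref{eq:key},
\[
\E\|\bet_W(\bdelta)-\btheta\|^2=R+\E\|\bet_W(\bdelta)-\bdelta\|^2\le cR+c\sqrt{RV}+V.\qedhere
\]
\end{proof}

\begin{proposition}[Optimal weights]\label{prop:weights}
The minimum of $c(W)$ over schemes with $K$ fits is $1/\cos^2\frac{\pi}{2K+2}$. It is attained for
\[
w_k=\tan\frac{\pi}{2K+2}\,\sin\frac{k\pi}{K+1},\qquad k=1,\dots,K .
\]
\end{proposition}

\begin{proof}
Fix $\chi\in(0,\pi/2)$. Write $t=(1-\cos\vartheta)/2$ with $\vartheta\in(0,\pi)$, and $W_k=(1-\cos\vartheta_k/\cos\chi)/2$ with $\vartheta_k\in[\chi,\pi-\chi]$. The inequality $(t-W_k)^2\le t(1-t)\tan^2\chi$ is equivalent to
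\[
\cos(\vartheta+\chi)\le\cos\vartheta_k\le\cos(\vartheta-\chi),
\]
that is, to $|\vartheta-\vartheta_k|\le\chi$. So $c(W)\le1/\cos^2\chi$ if and only if these $K+1$ intervals of length $2\chi$ cover $(0,\pi)$. This forces $\chi\ge\pi/(2K+2)$. For $\chi=\pi/(2K+2)$, the choice $\vartheta_k=(2k+1)\chi$ gives a cover, satisfies $W_0=0$ and $W_K=1$, and has the stated weights.
\end{proof}

\subsection{Choice of the tuning vector}

The tuning that attains $H_W$ depends on both the signal and the noise. We now show that either a nonrandom tuning or one computed from the data alone does almost as well. Let $\varphi$ be the standard normal density, and put
\[
\rho(t)=\sum_{j=1}^p\big[\varphi(t-\beta_j)+\varphi(t+\beta_j)\big],\qquad s=\rho'/\rho,\qquad g(t)=t+s(t).
\]
The function $g$ is the posterior mean for the uniform prior on the $2p$ numbers $\pm\beta_j$. It is odd and nondecreasing, so $\bg=(g(x_i))_{i\le p}\in\cS$. In both tunings below, $\alpha=1/(1-\eps\tau)$.

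\begin{enumerate}[label=(T\arabic*)]
\item \emph{Nonrandom tuning.} Let $\tilde g(t)=t+\rho'(t)/(1+\rho(t))$. Take $\eps=1/(5\ell)$ and $\lambda_i=m_i-\eps\tilde g(m_i)$.
\item \emph{Data-driven tuning.} Let
\[
\kappa(u)=\frac{\sin(4\ell u)}{\pi u}\,e^{-\ell u^2/2},\qquad \hat\rho(t)=\sum_{j=1}^p\big[\kappa(t-x_j)+\kappa(t+x_j)\big].
\]
Let $\hat s$ be $\hat\rho'/\hat\rho$ truncated to $[-\sqrt{2\ell},\sqrt{2\ell}]$, with $\hat s=0$ where $\hat\rho\le0$. Take $\lambda_i=x_i-\eps(x_i+\hat s(x_i))$, with any $\eps\in(0,1)$ for which $\bL\in\cS$.
\end{enumerate}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:pilot}
For both tunings, $\bL\in\cS$, and the vector $\bd=(\bx-\bL)/\eps$ satisfies
\[
\E\|\bd-\bg\|^2\le CN\ell^{9/2},\qquad \big(\E\|\bd-\bx\|_\infty^4\big)^{1/4}\le C\ell^{3/2}.
\]
Moreover, $\|\bg-\bx\|_\infty^2\le2\ell+\|\bz\|_\infty^2$.
\end{lemma}

\begin{lemma}\label{lem:cross}
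Let $\bxi=\btheta-\bg$ and $R_g=\E\|\bxi\|^2$. Let $L\ge1$, and let $\bu,\bv$ be any random elements of $\cS$ with $\E\|\bu-\bx\|_\infty^4\le L^4$ and $\E\|\bv-\bx\|_\infty^4\le L^4$. Then
\[
\E|\ip{\bu-\bv}{\bxi}|\le CL\,\ell^{1/4}\sqrt{NR_g}.
\]
\end{lemma}

\begin{theorem}\label{th:adapt}
For every $\bbeta$, every scheme $W$, and each of the tunings {\rm(T1)} and {\rm(T2)},
\[
\sqrt{H_W(\bbeta)}\le\big(\E\|\hat\bbeta^W-\btheta\|^2\big)^{1/2}\le\sqrt{H_W(\bbeta)}+C_W\sqrt N\,\ell^{9/4}.
\]
Consequently \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The lower bound is the definition of $H_W$. By Theorem~\ref{th:closest}, the estimator is $\bet=\bet_W(\bd)$, and $H_W=\E\|\bet^*-\btheta\|^2$ for $\bet^*=\bet_W(\btheta)$. Let $r=\E\|\bet-\btheta\|^2$. Let $A=C_W\sqrt N\ell^{9/4}$ with $C_W$ large enough, so that in particular $\E\|\bd-\bg\|^2\le A^2$.

We have $\|\btheta-\bx\|_\infty=\|\bz\|_\infty$, $\|\bdelta-\bx\|_\infty\le\E[\|\bz\|_\infty\mid\bx]$ and $\E\|\bz\|_\infty^4\le C\ell^2$. By Lemmas~\ref{lem:spec}(b) and~\ref{lem:pilot}, Lemma~\ref{lem:cross} therefore applies to any two of $\bdelta,\bg,\bet,\bet^*$ with $L=C_W\ell^{3/2}$. First,
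\[
R_g-R(\bbeta)=\E\|\bdelta-\bg\|^2=\E\ip{\bdelta-\bg}{\bxi}\le A\sqrt{R_g}.
\]
Since $\bet$ is a function of $\bx$, this gives $\sqrt{R_g}\le\sqrt{R(\bbeta)}+A\le\sqrt r+A$.

Next, $\|\bet-\bd\|\le\|\bet^*-\bd\|$ by \eqref{eq:closest}, so $\|\bet-\bg\|\le\|\bet^*-\bg\|+2\|\bd-\bg\|$. Using $a^2-b^2\le2a(a-b)$, we obtain
\begin{align*}
r-H_W&=\E\|\bet-\bg\|^2-\E\|\bet^*-\bg\|^2+2\,\E\ip{\bet^*-\bet}{\bxi}\\
&\le4A\big(\sqrt r+\sqrt{R_g}\big)+2A\sqrt{R_g}\le10A\sqrt r+6A^2 .
\end{align*}
Hence $\sqrt r\le\sqrt{H_W}+11A$. Inequality \eqref{eq:main} follows from Theorem~\ref{th:upper} and Lemma~\ref{lem:V}.
\end{proof}

\section{Asymptotic properties and lower bounds}\label{sec:asymp}

In this section $p\to\infty$, and the $\beta_j$ are i.i.d., independent of the noise, with a law $\mu$ of finite second moment. The distribution of $(\bx,\btheta)$ does not depend on the signs of the $\beta_j$, so we take $\mu$ symmetric. Let $B\sim\mu$ and $Z\sim N(0,1)$ be independent, and let $Y=B+Z$ have density $f$. Put
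\[
g_\mu(y)=\E[B\mid Y=y],\qquad \mmse(\mu)=\E(B-g_\mu(Y))^2 .
\]
The Bayes risk is $p\cdot\mmse(\mu)$.

\subsection{The limiting risk}

Let $q$ be the decreasing quantile function of $|Y|$. In $L^2(0,1)$, let $\Pi$ denote the projection onto the nonnegative nonincreasing functions. Define
\[
\psi_\mu(t)=(1-t)\,\E B^2-\ip{q}{\Pi(g_\mu\circ q-tq)},\qquad D_W(\mu)=2\int_0^1\psi_\mu(\tau(u))\,du .
\]

\begin{theorem}\label{th:limit}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item As $p\to\infty$,
\[
\E\sup_W\Big|\frac1p\min_{\bL,\alpha}\|\hat\bbeta^W(\bL,\alpha)-\btheta\|^2-D_W(\mu)\Big|\to0 .
\]
For each $W$, the risk of the tuning {\rm(T2)}, divided by $p$, tends to $D_W(\mu)$.
\item The function $\psi_\mu$ is concave on $[0,1]$, vanishes at $0$ and $1$, and satisfies $2\int_0^1\psi_\mu=\mmse(\mu)$.
\item For every $W$ we have $D_W(\mu)\le c(W)\mmse(\mu)$, with equality for some nondegenerate centered normal law $\mu$.
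\end{enumerate}
\end{theorem}

Thus the Bayes risk is an integral, and the best risk with $K$ fits, $2\sum_kw_k\psi_\mu(t_k)$, is the midpoint rule for that integral. By (a) and (c), the constant $c(W)$ in \eqref{eq:main} cannot be lowered for any method of tuning.

\begin{proof}
(a) We use \eqref{eq:closest} with $\bd=\btheta$. By \eqref{eq:iron} and Abel summation, for all $t$,
\[
\big|\ip{\bx}{\Pi(\btheta-t\bx)}-\ip{\bx}{\Pi(g_\mu(\bx)-t\bx)}\big|\le x_1\max_i\Big|\sum_{j\le i}(\theta_j-g_\mu(x_j))\Big| .
\]
Given $\by$, the summands are independent and centered. By Doob's inequality, the right-hand side has mean at most $2(p\,\mmse(\mu)\,\E x_1^2)^{1/2}$. This is $o(p)$, because $\E Y^2<\infty$ implies $\E x_1^2=o(p)$.

Now identify vectors with step functions on $(0,1)$ with steps of length $1/p$. This identification commutes with $\Pi$. The vectors $\bx$ and $g_\mu(\bx)$ become the empirical quantile functions of samples from $|Y|$ and $g_\mu(|Y|)$, and these converge to $q$ and $g_\mu\circ q$ in $L^2(0,1)$, in mean square. As $\Pi$ is nonexpansive,
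\[
\E\sup_{0\le t\le1}\big|p^{-1}\ip{\bx}{\Pi(\btheta-t\bx)}-\ip{q}{\Pi(g_\mu\circ q-tq)}\big|\to0 .
\]
Since $\|\btheta\|^2/p\to\E B^2$ in $L^1$ and $\int_0^1\tau=1/2$, the first claim follows. The second follows from Theorem~\ref{th:adapt}, because $\E N\le1+\E\|\bbeta\|_\infty=o(\sqrt p)$.

(b) By \eqref{eq:iron}, the map $t\mapsto\ip{\bx}{\Pi(\btheta-t\bx)}$ is convex, so $\psi_\mu$ is concave. We have $\psi_\mu(0)=\E B^2-\E Yg_\mu(Y)=0$. For every $y$,
\begin{equation}\label{eq:stein}
\E[Y-g_\mu(Y);\,Y>y]=\E[Z;\,Y>y]=f(y)>0 .
\end{equation}
Hence all initial integrals of $g_\mu\circ q-q$ are nonpositive, so $\Pi(g_\mu\circ q-q)=0$ and $\psi_\mu(1)=0$. The derivative in $t$ of $\|\Pi(g_\mu\circ q-tq)\|^2$ is $-2\ip{q}{\Pi(g_\mu\circ q-tq)}$. Therefore $2\int_0^1\psi_\mu=\E B^2-\E g_\mu(Y)^2=\mmse(\mu)$.

(c) The coordinatewise rule $g_\mu$ is equivariant, so $\E R(\bbeta)\le p\cdot\mmse(\mu)$. Also $\E V=o(p)$ by Lemma~\ref{lem:V}. The inequality now follows from Theorem~\ref{th:upper} and (a).

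For the full scheme, equality is (b). For finite $W$, let $t^*$ attain the maximum in \eqref{eq:c}, and take $\mu=N(0,v)$ with $v/(1+v)=t^*$. Then $g_\mu(y)=t^*y$, $\mmse(\mu)=t^*$ and $\psi_\mu(t)=(1-t)v-(1+v)(t^*-t)_+$. Since $2w_k(t^*-t_k)=(t^*-W_{k-1})^2-(t^*-W_k)^2$, the sum over $k$ telescopes:
\[
D_W(\mu)=v-(1+v)\big(t^{*2}-\dist(t^*,W)^2\big)=c(W)\,t^* .\qedhere
\]
\end{proof}

\subsection{Strong clustered signals}

We turn to signals with finitely many levels, as in the experiment of \cite{source}. In our units, increasing $\sqrt n/\sigma$ multiplies all levels by a common factor $a$.

\begin{theorem}\label{th:snr}
Fix a symmetric law with atoms $b_1<\dots<b_r$, $r\ge2$, of masses $\pi_1,\dots,\pi_r>0$ summing to one. Let $\mu_a$ be its image under multiplication by $a$. Then, for every $K$,
\[
\lim_{a\to\infty}\ \inf_{W}\frac{D_W(\mu_a)}{\mmse(\mu_a)}=\frac{4K+2}{\pi}\tan\frac{\pi}{4K+2},
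\]
where the infimum is over all schemes with $K$ fits. For debiased SLOPE itself the limit is $2\sqrt3/\pi$.
\end{theorem}

\begin{proof}
We show that $F_a=\psi_{\mu_a}/\mmse(\mu_a)$ converges to a multiple of a quarter circle, and then optimize the midpoint rule. The proof has four steps.

\emph{Step 1: the Bayes risk.} For $j<r$ let $\Delta_j=a(b_{j+1}-b_j)$. Let $o_j$ be the point at which $\pi_j\varphi(y-ab_j)=\pi_{j+1}\varphi(y-ab_{j+1})$, and let $f_j$ be the common value. Then $o_j=a(b_j+b_{j+1})/2+O(1/a)$ and $f_j\asymp e^{-\Delta_j^2/8}$. At $y=o_j+u/\Delta_j$, these two terms of $f$ equal
\begin{equation}\label{eq:local}
f_j\exp\Big\{\mp u\big(\tfrac12+O(a^{-2})\big)-u^2/(2\Delta_j^2)\Big\},
\end{equation}
and for bounded $u$ the other terms are $o(f_j)$. Put $S=\sum_j\Delta_jf_j$. We integrate $f(y)\operatorname{Var}(B\mid Y=y)$ over the windows $|u|\le M$ and then let $M\to\infty$. As $\int_\R du/(2\cosh(u/2))=\pi$, we get
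\begin{equation}\label{eq:mmse}
\mmse(\mu_a)\ge(\pi-o(1))S .
\end{equation}
(The full asymptotics of the Bayes risk are known, see \cite{alvarado}.)

\emph{Step 2: an upper bound for $\psi_{\mu_a}$.} Fix $t\in(0,1)$ and let $U=\log\frac{2-t}{t}$. Cut $\R$ at the points $o_j\pm U/\Delta_j$. For large $a$ this gives a symmetric partition, with a wide cell around each atom and a narrow cell around each $o_j$. Let $\bar B$ and $\bar Z$ be the conditional means of $B$ and $Z$ given the cell containing $Y$.

On the quantile scale, $|\bar B+\bar Z|$ is a block average of $q$ with the last block set to zero. The inequality in the proof of \eqref{eq:iron} holds equally in $L^2(0,1)$. It gives $\ip{q}{\Pi(g_{\mu_a}\circ q-tq)}\ge\E(\bar B+\bar Z)((1-t)\bar B-t\bar Z)$, that is,
\begin{equation}\label{eq:test}
\psi_{\mu_a}(t)\le(1-t)\,\E(B-\bar B)^2+(2t-1)\,\E\bar BZ+t\,\E\bar Z^2 .
\end{equation}

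To bound the first term, replace $\bar B$ by the atom on each wide cell and by the midpoint of the two atoms on each narrow cell. By \eqref{eq:local}, each of the atoms $j$ and $j+1$ contributes
\[
(1+o(1))\,\Delta_jf_j\Big(\frac14\int_{-U}^Ue^{-u/2}du+\int_U^\infty e^{-u/2}du\Big)
\]
through the narrow cell between them and the wide cell of the other. Reaching a farther cell in that direction requires $|Z|\ge\Delta_j$, which contributes $O(a^2e^{-\Delta_j^2/2})=o(f_j)$. So $\E(B-\bar B)^2\le(e^{U/2}+3e^{-U/2}+o(1))S$.

By \eqref{eq:stein}, $\E\bar BZ$ is the sum over the cut points of the jump of $\bar B$ times the value of $f$. At both ends of the $j$th narrow cell, the jump is $(\frac12+o(1))\Delta_j$ and $f=(e^{U/2}+e^{-U/2}+o(1))f_j$. So $\E\bar BZ=(e^{U/2}+e^{-U/2}+o(1))S$.

Again by \eqref{eq:stein}, a cell $(y',y'')$ contributes $(f(y')-f(y''))^2/\P(y'<Y<y'')$ to $\E\bar Z^2$. For a narrow cell the numerator is $o(f_j^2)$ and the denominator is of order $f_j/\Delta_j$. For a wide cell the ratio is $O(\max_jf_j^2)$. So $\E\bar Z^2=o(S)$.

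Inserting these estimates in \eqref{eq:test}, we get
\[
\psi_{\mu_a}(t)\le\big(te^{U/2}+(2-t)e^{-U/2}+o(1)\big)S=\big(2\sqrt{t(2-t)}+o(1)\big)S .
\]
With \eqref{eq:mmse}, this gives $\limsup_aF_a(t)\le F(t):=\frac2\pi\sqrt{t(2-t)}$.

\emph{Step 3: the matching lower bound.} By Theorem~\ref{th:limit}(b), $F_a$ is concave and nonnegative with integral $1/2$. Hence $F_a\le1$, and every sequence $a\to\infty$ has a subsequence along which $F_a$ converges locally uniformly on $(0,1)$. The limit is continuous, is at most $F$, and has integral $1/2=\int_0^1F$. So it equals $F$.

In any scheme, the intervals $(W_{k-1},W_k]$ whose midpoints lie within $\eps$ of $\{0,1\}$ have total length at most $4\eps$. Therefore, uniformly in $W$,
\[
\frac{D_W(\mu_a)}{\mmse(\mu_a)}\to\frac4\pi\sum_{k=1}^Kw_k\sqrt{1-(1-t_k)^2}.
\]

\emph{Step 4: the best weights.} The $k$th summand is the area of the trapezoid over $[1-W_k,1-W_{k-1}]$ that lies under the tangent to the unit circle at the abscissa $1-t_k$. Reflect these trapezoids in both axes. Their union contains the circumscribed polygon bounded by the resulting $4K$ tangents and the two vertical tangents. By convexity of the tangent function, the area of this polygon is at least $(4K+2)\tan\frac{\pi}{4K+2}$.

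The regular circumscribed $(4K+2)$-gon with two vertical sides has vertices on the vertical axis and touches the circle at the midpoints of its sides. Taking for the $1-W_k$ the nonnegative abscissas of its vertices gives equality.
\end{proof}

\begin{remark}
The lower bounds of this section concern convex combinations of fits on one path. We make no claim about $K$ fits taken from different paths. For weights adapted to $\mu$, the worst-case ratio lies between the constants of Theorem~\ref{th:snr} and Proposition~\ref{prop:weights}. We have not determined it exactly for $K\ge2$.
\end{remark}

\section{Application to the comparison of denoisers}\label{sec:example}

The experiment in \cite{source} compares OLS, LASSO, debiased LASSO and debiased SLOPE with an arithmetic tuning vector. The next example shows that all four can miss almost all of the possible gain.

\begin{proposition}\label{prop:example}
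There are signals $\bbeta=\bbeta(p)$ with the following properties as $p\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item A single debiased SLOPE fit with the tuning {\rm(T2)} has risk $O(\ell^{10})$.
\item With probability tending to one, all convex combinations of SLOPE estimators, with arbitrary tuning vectors, have squared error at least $(1-o(1))p$.
\item The same holds for all convex combinations of debiased SLOPE estimators with arithmetic (possibly constant) tuning vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k=\lceil\ell^5\rceil$ and $M=\lceil p/\ell^2\rceil$. The signal has two \emph{heavy} clusters of size $M$, at the levels $p^4+(k+1)p^2$ and $p^4+(k+1)p^2+\ell^2$. The other coordinates form $k$ \emph{light} clusters of size at most $2p/k$, at the levels $p^4+jp^2$, $j=1,\dots,k$.

(a) The estimator $\bbeta^\downarrow$ equals $\btheta$ when $\|\bz\|_\infty<\ell^2/2$, and its error is always at most $2\|\bz\|$. So $R(\bbeta)\to0$. As $N\le k+2$, the claim follows from \eqref{eq:main}.

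In (b) and (c) we work on the event $\|\bz\|_\infty\le2\sqrt\ell$, whose probability tends to one. On this event sorting does not mix the clusters.

(b) The difference between $\bx$ and a SLOPE estimator is the projection of $\bx$ onto the dual ball \cite[Corollary 2.3.1]{source}. This ball is invariant under signed permutations, so by the rearrangement inequality the projection lies in $\cS$. Put $\bzeta=\bx-\btheta$. The squared error of any convex combination is then at least $\dist(\bzeta,\cS)^2=\|\bz\|^2-\|\Pi\bzeta\|^2$.

A partial sum of $\bzeta$ runs over some whole clusters and a part of one more. By Kolmogorov's inequality, all partial sums are at most $O_\P(\sqrt p)+2M\sqrt\ell$. Since $\|\Pi\bzeta\|_\infty\le2\sqrt\ell$, Abel summation gives $\|\Pi\bzeta\|^2=\ip{\Pi\bzeta}{\bzeta}=O_\P(p/\ell)$.

(c) Let $\bet$ be such a combination, with $\|\bet-\btheta\|^2\le p$. Call a fit \emph{steep} if its step $\gamma=\lambda_i-\lambda_{i+1}$ is at least $2\ell^2/M$. For a steep fit and $i<2M$,
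\[
\bar\lambda_{1:i}-\bar\lambda_{i+1:2M}=\gamma M\ge2\ell^2\ge x_1-x_{2M},
\]
so $i$ is not a cut, by Fact~\ref{fact}(b). All coordinates of a steep fit are therefore at most $\theta_1-\ell^2/2+2\sqrt\ell$, while those of any fit are at most $\theta_1+2\sqrt\ell$. If the steep fits have total weight $\omega$, the error on the top cluster gives $M(\omega\ell^2/2-2\sqrt\ell)_+^2\le p$. Hence $\omega=O(1/\ell)$.

If the fits with a zero coordinate have total weight $\omega_0$, then $\eta_p\le(1-\omega_0)x_1$. As $x_1\sim\theta_p\sim p^4$, we get $\omega_0=o(1)$.

The remaining fits have total weight $\omega_1=1-o(1)$. By Fact~\ref{fact}(c), each block $\{i,\dots,j\}$ of such a fit satisfies $x_i-x_j\le\gamma(j-i)\le2\ell^4$. So a block that meets a light cluster is contained in it, and then $x_i-x_j\le2\gamma p/k\le4/\ell$. Thus, on the light coordinates, $\bet$ is within $4/\ell$ of $\omega_1\bx+\bu$ for some $\bu\in\cS$.

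Let $P$ be the projection that deletes the heavy coordinates and centers each light cluster. Then $P\btheta=0$, and $\ip{P\bx}{P\bu}\ge0$ by Chebyshev's sum inequality. Hence
\[
\|\bet-\btheta\|\ge\|P\bet\|\ge\omega_1\|P\bx\|-4\sqrt p/\ell .
\]
On our event, $\|P\bx\|^2$ coincides with a $\chi^2$ variable with $p-2M-k$ degrees of freedom, which completes the proof.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Let $\by^r=\bbeta+r\bz+\sqrt{1-r^2}\,\bz'$, where $\bz'$ is an independent copy of $\bz$. Let $\bx^r$ be the sorted vector of its absolute values, and put $x^r_{p+1}=x_{p+1}=0$. For a Lipschitz function $F$, the Gaussian covariance identity \cite{HPS} states that
\[
\operatorname{Var}F(\by)=\int_0^1\E\ip{\nabla F(\by)}{\nabla F(\by^r)}\,dr .
\]
The gradient of $x_i$ is, up to sign, the coordinate vector of the index of rank $i$. Therefore
\[
V\le\int_0^1\sum_{j=1}^p\P\big(|y_j|\text{ and }|y^r_j|\text{ have the same rank}\big)\,dr .
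\]
Condition on $\by$ and on all coordinates of $\by^r$ except the $j$th. Let $i$ be the rank of $|y_j|$. The event then confines $|y_j^r|$ to a fixed interval. For $i\ge2$, by interlacing, the length of this interval is at most $x^r_{i-1}-x^r_{i+1}$. The conditional density of $|y^r_j|$ is at most $(1-r^2)^{-1/2}$. As $j$ runs over all indices, so does $i$, and $\bx^r$ has the law of $\bx$. Hence
\[
V\le\frac\pi2\,\E\Big[1+2\sum_{i=1}^p\min(1,x_i-x_{i+1})\Big].
\]
The last sum is at most the measure of $\bigcup_i(x_i-1,x_i]$, which is at most $N(2+2\|\bz\|_\infty)$. Finally, $\E\|\bz\|_\infty\le\sqrt{2\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
\emph{Bounds on the score.} We use an argument from \cite{JZ}. Give the $2p$ numbers $b=\pm\beta_j$ the probabilities $\varphi(t-b)/\rho(t)$, and write $\E_t$ for the mean. Then $\rho'/\rho=\E_t(b-t)$, $\rho''/\rho=\E_t(b-t)^2-1$ and $\E_te^{(b-t)^2/2}\le p/\rho(t)$. By Jensen's inequality,
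\begin{equation}\label{eq:score}
s(t)^2\le\E_t(b-t)^2\le2\log\big(p/\rho(t)\big).
\end{equation}
Thus $s^2\le2\ell$ where $\rho\ge1$. As $\rho(|y_j|)\ge\varphi(z_j)$, we also have $s(|y_j|)^2\le2\ell+z_j^2$, which is the last claim of the lemma.

On $[0,\infty)$, the function $\rho$ is the sum of the densities of the $|y_j|$. Let $T$ be the set of $t\ge0$ within $2\sqrt\ell$ of some $|\beta_j|$. Its measure is $|T|\le CN\sqrt\ell$, and $\rho<1$ on $[0,\infty)\setminus T$. Distinguishing whether or not $|z_j|\le2\sqrt\ell$, we get
\begin{equation}\label{eq:low}
\sum_j\E\big[\ell+s(|y_j|)^2;\ \rho(|y_j|)<1\big]\le7\ell\,|T|+p\,\E\big[3\ell+z_1^2;\ |z_1|>2\sqrt\ell\big]\le CN\ell^{3/2}.
\end{equation}

\emph{The tuning} (T1). Let $\tilde s=\rho'/(1+\rho)$. Since $\rho\log(p/\rho)\le\ell(1+\rho)$, inequality \eqref{eq:score} gives $\tilde s^2\le2\ell$ and $|\tilde s'|=|\rho''/(1+\rho)-\tilde s^2|\le4\ell$. Hence $|\tilde g'|\le5\ell$. The map $t\mapsto t-\eps\tilde g(t)$ is then nondecreasing and vanishes at $0$, so $\bL\in\cS$.

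We have $\bd=\tilde g(\bmm)+5\ell(\bx-\bmm)$. By Lemma~\ref{lem:V}, $\E\|\bd-\tilde g(\bx)\|^2\le100\ell^2V\le CN\ell^{5/2}$. As $g-\tilde g=s/(1+\rho)$, inequality \eqref{eq:low} gives
\[
\E\|\tilde g(\bx)-\bg\|^2\le2\ell\,|T|+CN\ell^{3/2}\le CN\ell^{3/2}.
\]
Finally, $\|\bx-\bbeta^\downarrow\|_\infty\le\|\bz\|_\infty$, so $\|\bd-\bx\|_\infty\le\sqrt{2\ell}+5\ell(\|\bz\|_\infty+\E\|\bz\|_\infty)$. This proves both bounds.

\emph{The tuning} (T2). Here $d_i-x_i=\hat s(x_i)$, so the second bound is clear. For the first, we estimate the bias and the variance of $\hat\rho$ and $\hat\rho'$.

The Fourier transform of $\kappa$ at $\omega$ is $\P(|\omega+\sqrt\ell Z|\le4\ell)$, where $Z\sim N(0,1)$. It lies in $[0,1]$, and it is at least $1-e^{-2\ell}$ for $|\omega|\le2\ell$. The Fourier transform of $\rho$ is bounded by $2pe^{-\omega^2/2}$, and $\E\hat\rho=\kappa*\rho$. By Fourier inversion, both biases are at most $Cpe^{-2\ell}\le C$.

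We have $|\kappa(u)|\le C\ell e^{-\ell u^2/2}$ and $|\kappa'(u)|\le C\ell^2e^{-\ell u^2/2}$. Moreover,
\[
\E e^{-\ell(v+Z)^2}\le e^{-\ell v^2/(1+2\ell)}\le C\varphi(v)+e^{-\ell},
\]
as one sees by considering $v^2\le4\ell$ and $v^2>4\ell$ separately. Summing over $v=t\pm\beta_j$ gives
\[
\operatorname{Var}\hat\rho'(t)+\ell\operatorname{Var}\hat\rho(t)\le C\ell^4(\rho(t)+1).
\]
Replacing one $y_j$ by an independent copy changes $\hat\rho$ by at most $C\ell$ and $\hat\rho'$ by at most $C\ell^2$. So, if $\rho(t)\ge1$,
\[
\E\big[(\hat\rho'(t)-\rho'(t))^2+\ell(\hat\rho(t)-\rho(t))^2\ \big|\ |y_j|=t\big]\le C\ell^4\rho(t).
\]
At such $t$ we have $|s|\le\sqrt{2\ell}$, and therefore
\[
|\hat s-s|\le C\big(|\hat\rho'-\rho'|+\sqrt\ell\,|\hat\rho-\rho|\big)/\rho .
\]
Indeed, if $|\hat\rho-\rho|\ge\rho/2$, use $|\hat s-s|\le2\sqrt{2\ell}$. Otherwise use $\hat\rho'/\hat\rho-s=(\hat\rho'-\rho'-s(\hat\rho-\rho))/\hat\rho$ and the fact that truncation only reduces the error.

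Thus $\E[(\hat s(t)-s(t))^2\mid|y_j|=t]\le C\ell^4/\rho(t)$ where $\rho(t)\ge1$. We integrate against the density of $|y_j|$, sum over $j$, and use \eqref{eq:low} on $\{\rho<1\}$. This gives $\E\|\bd-\bg\|^2\le C\ell^4|T|+CN\ell^{3/2}\le CN\ell^{9/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
In the original order, the coordinates of $\bxi$ are $\xi_j^\circ=\sign(y_j)\beta_j-g(|y_j|)$. Since $g(t)\rho(t)=\sum_j\beta_j[\varphi(t-\beta_j)-\varphi(t+\beta_j)]$, the sum $\sum_j\xi_j^\circ\mathbf 1\{|y_j|\in J\}$ has mean zero for every interval $J$. For an integer $k\ge0$ put
\[
S_k=\sup_{k\le t<k+1}\Big|\sum_j\xi_j^\circ\,\mathbf 1\{t\le|y_j|<k+1\}\Big| .
\]
The summands are independent. We symmetrize with random signs and apply Doob's inequality conditionally on $\by$. This gives
\[
\E S_k^2\le16\sum_j\E\big[(\xi_j^\circ)^2;\ k\le|y_j|<k+1\big],\qquad\text{so}\qquad\sum_k\E S_k^2\le16R_g .
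\]

Let $M=1+\max(\|\bu-\bx\|_\infty,\|\bv-\bx\|_\infty)$. On the indices $i$ with $x_i\in[k,k+1)$, the sequences $u_i-k$ and $v_i-k$ are nonincreasing and bounded by $M$ in absolute value. By Abel summation, these indices contribute at most $6MS_k$ to $|\ip{\bu-\bv}{\bxi}|$. At most $N(3+2\|\bz\|_\infty)$ of the intervals $[k,k+1)$ contain some $x_i$. Hence
\[
|\ip{\bu-\bv}{\bxi}|\le6M\big(N(3+2\|\bz\|_\infty)\big)^{1/2}\Big(\sum_kS_k^2\Big)^{1/2}.
\]
H\"older's inequality with exponents $4,4,2$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alvarado} A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell, T.~Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{bach} F.~Bach. Shaping level sets with submodular functions. \emph{NIPS}, 2011.
\bibitem{BLT} P.~C.~Bellec, G.~Lecu\'e, A.~B.~Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 2018.
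\bibitem{slope} M.~Bogdan, E.~van den Berg, C.~Sabatti, W.~Su, E.~J.~Cand\`es. SLOPE -- adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.} 9, 2015.
\bibitem{modrec} M.~Bogdan, X.~Dupuis, P.~Graczyk, B.~Ko\l{}odziejek, T.~Skalski, P.~Tardivel, M.~Wilczy\'nski. Pattern recovery by SLOPE. arXiv:2203.12086.
\bibitem{oscar} H.~D.~Bondell, B.~J.~Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. \emph{Biometrics} 64, 2008.
\bibitem{CM} M.~Celentano, A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.
\bibitem{DJ} D.~L.~Donoho, I.~M.~Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{GR} E.~Greenshtein, Y.~Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319.
\bibitem{hansen} B.~E.~Hansen. Least squares model averaging. \emph{Econometrica} 75, 2007.
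\bibitem{hejny} I.~Hejn\'y, J.~Wallin, M.~Bogdan, M.~Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.
\bibitem{HPS} C.~Houdr\'e, V.~P\'erez-Abreu, D.~Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 1998.
\bibitem{HL} H.~Hu, Y.~M.~Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. arXiv:1903.11582.
\bibitem{JZ} W.~Jiang, C.-H.~Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 2009.
\bibitem{KMS} A.~Kleiner, B.~Moldovanu, P.~Strack. Extreme points and majorization: economic applications. \emph{Econometrica} 89, 2021.
\bibitem{larsson} J.~Larsson, M.~Bogdan, K.~Grzesiak, M.~Massias, J.~Wallin. Efficient solvers for SLOPE in R, Python, Julia, and C++. arXiv:2511.02430.
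\bibitem{LH} Y.~Liang, Y.~Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\bibitem{myerson} R.~B.~Myerson. Optimal auction design. \emph{Math. Oper. Res.} 6, 1981.
\bibitem{PY} J.~Peng, Y.~Yang. On improvability of model selection by model averaging. \emph{J. Econometrics} 229, 2022.
\bibitem{RWD} T.~Robertson, F.~T.~Wright, R.~L.~Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{source} T.~Skalski, P.~Graczyk, B.~Ko\l{}odziejek, M.~Wilczy\'nski. Pattern recovery and signal denoising by SLOPE when the design matrix is orthogonal. arXiv:2202.08573.
\bibitem{SC} W.~Su, E.~J.~Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 2016.
\bibitem{zhang} C.-H.~Zhang. Empirical Bayes and compound estimation of normal means. \emph{Statist. Sinica} 7, 1997.
\end{thebibliography}

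\end{document}
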